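# Scarf's Bound with Storage: Worst-Case Wind Energy Overflow within a Factor 4/3 for Convex Autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy storage (ES) and transmission lines are often sized from the mean and covariances of wind output. We ask how much overflow these data allow when nothing else, including the range of the output, is assumed. Without ES the answer is Scarf's newsvendor bound. For one line and one lossy ES system, we give an explicit upper bound for every stationary output whose autocovariance is convex and tends to zero. An ergodic process with the same moments attains at least three quarters of this bound, at all capacities and efficiencies. If the autocovariance is also summable and the line carries at least the mean output, the worst-case overflow has order $(\ln S)^2/S$ in the ES capacity $S$, and we find the constant. For meshed networks with arbitrary covariances, controllable flows, lossless ES, dispatch in hindsight and a fixed capacity margin, a semidefinite program approximates the worst case within $O(\log^2 n)$, where $n$ counts bus-period pairs. In that setting every constant factor is NP-hard to achieve.

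*Key words:* Wind Energy; Energy Storage; Infrastructure Planning; Moment Bounds; Distributionally Robust Optimization

## 1. Introduction

A remote wind farm loses energy whenever its line and its ES system are both full. A planner must weigh this overflow against the cost of the two capacities. The overflow depends on the law of the entire output process, whereas the planner usually trusts only a few of its statistics.

Qi et al. (2015) showed that means and covariances lead to a tractable model for planning ES and transmission together. To estimate overflow, they replace daily output by independent uniform variables with matching moments. Their experiments show that real, autocorrelated wind can exceed the resulting cost bound. Finite ES capacity enters their network design only through a heuristic, and they leave meshed grids with several load centers open.

In this paper we remove the surrogate distribution and ask what the moments themselves guarantee. We take the worst expected overflow over all output processes with the given mean and covariances. For a line without ES, this is the problem solved by Scarf (1958). With ES, the worst case must be chosen among processes, subject to a covariance constraint at every lag.

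Our contributions are as follows.

1. We *extend Scarf's bound to finite, lossy storage*. For every convex autocovariance tending to zero, explicit upper and lower bounds differ by a factor of at most $4/3$ (Theorem 1).
2. We *find the exact worst-case value of large ES*, when the autocovariance is also summable and the line carries at least the mean output (Proposition 3).
3. We *bring ES sizing into the radial planning model*. If pooled outputs have convex autocovariances tending to zero and each loss term is priced at its own worst case, a mixed integer convex program comes within 15.5% of the optimal robust cost (Proposition 4).
4. We *bound the approximability of the general network problem from both sides*. For lossless transport networks dispatched in hindsight with a fixed capacity margin, the factor $O(\log^2 n)$ is achievable. Some positive power of $\log n$ is unavoidable unless NP has quasi-polynomial algorithms (Theorem 2).

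Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat single and multiple wind farms, and Section 6 concludes. All proofs are in the e-companion.

## 2. Literature Review

The closest results are Scarf's bound, which has no storage, and Proposition 3 of Qi et al. (2015), which assumes independent uniform outputs. Moment bounds for queues go back to Kingman (1962); see van Eekelen et al. (2019) for later work. These bounds also assume independence.

For dependent inputs, Li and Hwang (1993) relate queue performance to the input spectrum, and Hajek and He (1998) show that inputs with equal mean and autocorrelation can behave very differently. Kim and Shroff (2001) and Whitt and You (2018) develop approximations from second-order data. To our knowledge, the worst-case loss of a finite buffer with a prescribed autocovariance has not previously been determined within a constant factor.

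Two-stage problems with known mean and covariance are NP-hard in general (Bertsimas et al. 2010). Natarajan et al. (2011) give completely positive formulations, and Padmanabhan et al. (2021) identify tractable cases with partial correlation information. Theorem 2 adds an approximation guarantee for full covariance information and a polylogarithmic hardness result.

We borrow several tools. Writing a convex autocovariance as a mixture of triangles goes back to Pólya (1949). The logarithm in Proposition 3 is the one in the Rademacher–Menshov inequality, and square-root factorizations give the related sharp constant for partial sums (Mathias 1993, Fichtenberger et al. 2023). Our network relaxation uses the triangle inequalities of the Goemans–Linial program (see Chang et al. 2024). Its rounding combines the partitions of Calinescu et al. (2005) and Fakcharoenphol et al. (2004) with the Gaussian argument of Rietz (1974). The hardness proof adapts tensor products from Dinur and Steurer (2014), recursion from Halperin and Krauthgamer (2003), and an averaging device from Shor (2004).

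## 3. Model Settings

A farm produces $w_t$ in period $t$. The output has mean $\mu$ and autocovariance $\operatorname{Cov}(w_s,w_{s+t})=r(t)$. Table 1 lists the main notation.

**Table 1.** Summary of notation.

| Symbol | Meaning |
|---|---|
| $C,\ S$ | line capacity per period and ES capacity |
| $\alpha,\beta\in(0,1]$ | charge and discharge efficiencies |
| $m=C-\mu$ | spare line capacity, of either sign |
| $B=S/\alpha$ | input energy needed to fill the ES system |
| $F$ | spectral measure, $r(t)=\int_{-\pi}^{\pi}\cos(t\omega)\,F(d\omega)$ |

As in Qi et al. (2015), the farm delivers as much as the line permits. Let $x_t=w_t-C$ and $\tilde x_t=x_t^+-x_t^-/(\alpha\beta)$. The stored energy $\alpha y_t$ and the **overflow** $o_t$ satisfy
$$
y_t=\min\{B,(y_{t-1}+\tilde x_t)^+\},\qquad o_t=(y_{t-1}+\tilde x_t-B)^+, \tag{1}
$$
with $y_0\in[0,B]$. The **worst-case overflow** is
$$
W(m,B)=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[o_t],
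$$
where the supremum is over all real processes with mean $\mu$ and autocovariance $r$.

We call $r$ **convex** if $r(t)\to0$ and
$$
d_l=r(l-1)-2r(l)+r(l+1)\ge0\qquad(l\ge1).
$$
Examples include uncorrelated output, first-order autoregressions with positive coefficient, fractional Gaussian noise with long memory, and sums of independent such processes. Every square-integrable function of a stationary, ergodic, reversible continuous-time Markov process also qualifies. In Section 4 we assume $r(0)>0$.

## 4. A Single Wind Farm

### 4.1. Upper Bound of Energy Overflow

We represent the line and the ES system by a **filter**
$$
k(\omega)=\kappa+\sum_{l\ge1}J_l(1-\cos l\omega),\qquad \kappa>0,\quad\kappa\ge|m|,\quad J_l\ge0,\quad\sum_{l\ge1}lJ_l\le B. \tag{2}
$$
One can think of $lJ_l$ as the storage reserved for shifting energy by $l$ periods.

**PROPOSITION 1.** *For every autocovariance, convex or not,*
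$$
W(m,B)\le U(m,B):=\inf_{k\text{ as in (2)}}\left\{\frac{(\kappa-m)^2}{4\kappa}+\frac14\int\frac{F(d\omega)}{k(\omega)}\right\}. \tag{3}
$$

### 4.2. Tightness of the Bound

For convex $r$, a nearly optimal filter has a closed form. Let $\lambda_0=r(0)-r(1)=\sum_l d_l$. Given $\lambda\in(0,\lambda_0]$, remove mass $\lambda$ from the longest lags of $(d_l)$ and define
$$
d_l^\lambda=\min\{d_l,\,(r(l-1)-r(l)-\lambda)^+\},\qquad
k_\lambda(\omega)=\Big(1+\frac1\lambda\sum_l d_l^\lambda(1-\cos l\omega)\Big)^{1/2}. \tag{4}
$$
The sum in (4) is finite. Write
$$
g(\omega)=\sum_l d_l(1-\cos l\omega),\qquad
\langle\Phi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi(\omega)}{1-\cos\omega}\,d\omega,
$$
and define five functions of $\lambda$:
$$
V=\Big\langle\frac g{k_\lambda}\Big\rangle,\quad
N=\Big\langle\frac g{k_\lambda^2}\Big\rangle,\quad
\tau=\langle k_\lambda-1\rangle,\quad
G=\frac{N+\lambda\tau}{V},\quad
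\kappa=\sqrt{m^2+\frac N{G^2}}. \tag{5}
$$

**PROPOSITION 2.** *Assume $r$ is convex. Then*

*(i) $k_\lambda=1+\sum_lJ_l(1-\cos l\omega)$ with $J_l\ge0$ and $\sum_l lJ_l=\tau$;*

*(ii) $g/k_\lambda^2=\lambda\,\mathbb E[1-\cos P\omega]$ for some integer-valued random variable $P$;*

*(iii) $1\le G\le4/3$;*

*(iv) $\kappa\tau$ is continuous in $\lambda$ and takes every value in $[0,\infty)$.*

Part (i) makes $\kappa k_\lambda$ a filter for storage $B=\kappa\tau$. Part (ii) says that dividing the wind spectrum by $k_\lambda^2$ leaves a multiple of the spectrum of an on–off process. That process marks the congested periods of a nearly worst wind. Our main result follows from these two roles of $k_\lambda$.

**THEOREM 1.** *Assume $r$ is convex. Let $m\in\mathbb R$, $B\ge0$ and $\alpha,\beta\in(0,1]$, and choose $\lambda$ with $\kappa\tau=B$. Then*
$$
\frac{(\kappa-m)^2+V/G}{4\kappa}\ \le\ W(m,B)\ \le\ U(m,B)\ \le\ \frac{(\kappa-m)^2+V}{4\kappa}. \tag{6}
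$$
*The outer bounds differ by a factor of at most $G\le4/3$. A bounded, stationary, ergodic process with mean $\mu$ and autocovariance exactly $r$ has overflow at least the lower bound.*

When $B=0$ we have $\lambda=\lambda_0$, $V=N=r(0)$ and $G=1$. Both sides of (6) then equal Scarf's value $\frac12(\sqrt{m^2+r(0)}-m)$. For $B>0$, the quantity $V$ is the variance that remains to be hedged after storage.

### 4.3. The Value of ES

For short-memory wind, the gap in (6) also closes as storage grows.

**PROPOSITION 3.** *Assume $r$ is convex and $\sigma^2=\sum_{t\in\mathbb Z}r(t)<\infty$. As $B\to\infty$,*
$$
W(0,B)\sim\frac{2\sigma^2}{\pi^2}\,\frac{(\ln B)^2}{B},\qquad
W(m,B)\sim\frac{\sigma^2}{2\pi^2}\,\frac{(\ln B)^2}{B}\quad\text{for each fixed }m>0.
$$

This gives planners two insights. First, an overflow bound of order $1/S$, such as that of Qi et al. (2015), cannot be justified by checking that outputs are uncorrelated. Second, once ES is large, any fixed amount of spare line capacity improves the guarantee by a factor tending to four.

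## 5. Multiple Wind Farms

### 5.1. Radial Networks

Let $Y_{ij}=1$ if farm $i$ is assigned to junction $j$. Each junction has a line to the load center, with spare capacity $m_j\ge0$, and possibly an ES system. We assume that the lines from farms to junctions do not curtail. If $R(t)$ is the matrix of cross-covariances of the farms, junction $j$ faces mean $\mu_j=\sum_iY_{ij}\mu_i$ and autocovariance $Y_j^{\mathsf T}R(t)Y_j$.

The energy lost to friction and overflow is $(1-\alpha\beta)x_t^++\alpha\beta o_t$. Pricing each term at its own worst case gives the **robust cost**
$$
c_0+\sum_j\Big[q_j(\mu_j+m_j)+\rho_jB_j+p(1-\alpha\beta)W_j(m_j,0)+p\alpha\beta\,W_j(m_j,B_j)\Big]. \tag{7}
$$
Here $q_j,\rho_j,p\ge0$ are the prices of line capacity, storage and energy, and the means are nonnegative. The fixed cost $c_0\ge0$ is linear in the binary assignment and siting variables.

**PROPOSITION 4.** *Assume every admissible pool has a convex autocovariance, and replace $W_j$ by $U_j$ in (7). The new objective bounds the robust cost of every plan from above. Its infimum is at most $2/\sqrt3<1.155$ times the optimal robust cost.*

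The assumption holds, for example, when $R(t)$ is a convex autocorrelation times an arbitrary spatial covariance matrix. Both terms in (3) are quadratic over linear, so they are jointly convex in $(Y_j,m_j,\kappa,J)$. Assignment, siting and sizing therefore form one mixed integer convex program. Discretizing lags and frequencies gives a mixed integer second-order conic program; the guarantee above is for the undiscretized one.

For one farm with lossless ES and $0<q\le p/2$, optimizing over $m$ and the multiples of $k_\lambda$ gives the cost
$$
q\mu+\inf_\lambda\sqrt{V\,\big(q(p-q)+p\rho\,\tau\big)},
$$
with the same guarantee. The choice $\lambda=\lambda_0$ recovers Scarf's rule.

### 5.2. Meshed Networks

Now allow any network of two-way lines, any number of load centers with unlimited demand, and lossless ES at any bus. Flows are controllable, the horizon is finite and cyclic, and dispatch is optimized in hindsight.

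Form a graph with one node for each of the $n\ge2$ pairs of a non-load bus and a period. One further node, $0$, represents all load centers. A line gives an edge of its own capacity in every period. An ES system gives edges of capacity $S/2$ between consecutive periods, carrying its level minus $S/2$.

For $A\subseteq\{1,\dots,n\}$, let $c(A)$ be the capacity of the edges leaving $A$, and write $w(A)=\sum_{i\in A}w_i$. By max-flow min-cut duality, the least total unabsorbed output is
$$
L(w)=\max_A\{w(A)-c(A)\}.
$$
Let $W_{\rm net}$ be the supremum of $\mathbb E L(w)$ over all laws on $\mathbb R^n$ with mean vector $\mu$ and covariance matrix $\Sigma$. Stationarity is not assumed. The network has **margin** $\varepsilon\in(0,1]$ if $|\mu(A)|\le(1-\varepsilon)c(A)$ for all $A$.

Consider vectors $g_1,\dots,g_n$ with Gram matrix $\Sigma$, and vectors $u_0=0,u_1,\dots,u_n$. Put $\Delta(i,i')=\|u_i-u_{i'}\|^2$ and define the semidefinite program
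$$
Z=\max\Big\{\sum_i g_i\cdot u_i-\varepsilon\sum_{\text{edges }ii'}c_{ii'}\Delta(i,i')\ :\ \Delta(i,0)\le1,\ \Delta\text{ obeys all triangle inequalities}\Big\}. \tag{8}
$$

**THEOREM 2.** *In this network model:*

*(i) Every network with margin $\varepsilon$ satisfies $W_{\rm net}\le Z\le O(\varepsilon^{-1}\log^2n)\,W_{\rm net}$, for every $\Sigma$.*

*(ii) Approximating $W_{\rm net}$ within any constant factor is NP-hard, even with margin $1$ on a star of farms that each have one ES system. For some $\eta>0$, no polynomial-time algorithm achieves the factor $(\log n)^\eta$ unless NP has quasi-polynomial algorithms.*

The covariances in (ii) are nonstationary and couple different farms. Thus, unless P = NP, a tractable constant-factor guarantee for networks needs some assumption on the covariances or the network.

## 6. Conclusion

For a line with lossy storage and a convex autocovariance, the first two moments determine the worst-case overflow within a factor $4/3$ by an explicit formula. This permits joint sizing without independence or a surrogate distribution. For lossless meshed networks with a fixed margin and dispatch in hindsight, a polylogarithmic guarantee is achievable and a constant one is NP-hard.

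We have not found the exact value of $W$ at intermediate storage sizes, or the exact exponent in Theorem 2. Our upper bounds remain valid when output is confined between zero and rated power, but the processes behind the lower bounds may leave that range. Range constraints and AC power flows are natural next steps.

---

# E-Companion

## EC.1. Proofs for Section 4

### EC.1.1. Proof of Proposition 1

We start from a standard description of overflow by intervals.

**LEMMA EC.1.** *On every sample path:*

*(a) each interval $I$ of periods satisfies $\sum_Io_t\ge\sum_I\tilde x_t-B$;*

*(b) some union $A$ of $\nu\ge0$ disjoint intervals in $[1,T]$ satisfies $\sum_{t=1}^To_t\le\sum_{t\in A}x_t-\nu B+B$.*

*Proof.* By (1), $y_t\ge y_{t-1}+\tilde x_t-o_t$, with equality if $y_t>0$ or $o_t>0$. Summing gives (a).

For (b), cut $[1,T]$ after every period with $y_t=0$. In each piece containing an overflow, take the interval from its start to its last overflow. Equality holds throughout this interval, and the final level is $B$. The initial level is zero, except possibly in the first piece. Sum over the intervals and use $\tilde x_t\le x_t$. □

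Fix a filter (2) and put $\theta=(\kappa-m)/(2\kappa)\in[0,1]$. Take $A$ from (b). On $[1,T]$ define $\xi_t=w_t-\mu$ and $b_t=\mathbf 1_A(t)-\theta$, and set both to zero elsewhere.

The sequence $b$ takes values in an interval of length one and has total variation at most $2\nu+2$. Hence
$$
\sum_t(b_{t+l}-b_t)^2\le\sum_t|b_{t+l}-b_t|\le l(2\nu+2).
$$
With hats denoting Fourier series, it follows that
$$
\frac1{2\pi}\int k|\hat b|^2=\kappa\sum_tb_t^2+\frac12\sum_lJ_l\sum_t(b_{t+l}-b_t)^2\le T\kappa\theta^2+m|A|+B(\nu+1),
$$
where we used $\kappa(1-2\theta)=m$. Parseval's identity and the arithmetic–geometric mean inequality give
$$
\sum_tb_t\xi_t\le\frac1{2\pi}\int k|\hat b|^2+\frac1{8\pi}\int\frac{|\hat\xi|^2}{k}.
$$
Since $\sum_Ax_t=\sum_tb_t\xi_t+\theta\sum_t\xi_t-m|A|$, part (b) yields
$$
\sum_{t=1}^To_t\le2B+T\kappa\theta^2+\theta\sum_t\xi_t+\frac1{8\pi}\int\frac{|\hat\xi|^2}{k}.
$$
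Take expectations and divide by $T$. The measures $\mathbb E|\hat\xi|^2\,d\omega/(2\pi T)$ are the Fejér means of $F$, so they converge weakly to $F$. The function $1/k$ is continuous and $\kappa\theta^2=(\kappa-m)^2/(4\kappa)$. This proves (3). □

### EC.1.2. Proof of Proposition 2

The Fejér kernel satisfies
$$
\langle(1-\cos l\omega)\cos t\omega\rangle=(l-|t|)^+\qquad(l\ge0). \tag{EC.1}
$$
Summing second differences gives $r(t)=\sum_ld_l(l-|t|)^+$. Therefore $\int\Phi\,dF=\langle g\Phi\rangle$ for bounded $\Phi$. Also, the identity $\sum_{j\in\mathbb Z}(\omega+2\pi j)^{-2}=1/(2-2\cos\omega)$ shows that, for even $2\pi$-periodic $\Phi\ge0$,
$$
\langle\Phi\rangle=\frac2\pi\int_0^\infty\frac{\Phi(\omega)}{\omega^2}\,d\omega. \tag{EC.2}
$$
We write $k=k_\lambda$.

*Proof of (i).* Let $s(\omega)=\lambda_0^{-1}\sum_ld_l^\lambda\cos l\omega$. Its coefficients are nonnegative with sum $1-\lambda/\lambda_0<1$, and $k^2=(\lambda_0/\lambda)(1-s)$. All nonconstant Taylor coefficients of $\sqrt{1-s}$ are negative. Thus $k$ has an absolutely convergent cosine series whose nonconstant coefficients are nonpositive. Since $k(0)=1$, it has the stated form, and (EC.1) gives $\tau=\sum_llJ_l$.

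*Proof of (ii).* The function $k^{-2}=(\lambda/\lambda_0)\sum_{j\ge0}s^j$ is the characteristic function of a symmetric integer-valued variable. So is
$$
\phi(\omega)=\frac1\lambda\sum_l(d_l-d_l^\lambda)\cos l\omega.
$$
By definition $g=\lambda(k^2-\phi)$. Hence $g/k^2=\lambda(1-\phi k^{-2})$, and we take $P$ to be the independent sum of these two variables.

For later use, (EC.1) gives
$$
r_\lambda(t):=\langle gk^{-2}\cos t\omega\rangle=\lambda\,\mathbb E(|P|-|t|)^+,\qquad r_\lambda(0)=N,\qquad r_\lambda(0)-r_\lambda(l)\le\lambda l. \tag{EC.3}
$$
Note that $0<N\le V\le r(0)$.

*Proof of (iii).* By (i) and (EC.3),
$$
V=N+\sum_lJ_l\big(r_\lambda(0)-r_\lambda(l)\big)\le N+\lambda\tau.
$$
Thus $G\ge1$, with equality when $\lambda=\lambda_0$.

Now let $\lambda<\lambda_0$, and define $\chi>0$ by $2\lambda\chi^2=\sum_ll^2d_l^\lambda$. Then
$$
1\le k(\omega)\le\sqrt{1+\chi^2\omega^2}. \tag{EC.4}
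$$
We compare both $N+\lambda\tau-V$ and $V$ with $\lambda\chi$.

Substituting $g=\lambda(k^2-\phi)$ into (5) gives
$$
N+\lambda\tau-V=\lambda\Big\langle\phi\,\frac{k-1}{k^2}\Big\rangle\le\lambda\Big\langle\frac{k-1}{k^2}\Big\rangle.
$$
The function $(k-1)/k^2$ increases on $[1,2]$ and never exceeds $1/4$. By (EC.2) and (EC.4),
$$
\begin{aligned}
N+\lambda\tau-V&\le\frac{2\lambda\chi}{\pi}\left[\int_0^{\sqrt3}\frac{\sqrt{1+u^2}-1}{u^2(1+u^2)}\,du+\int_{\sqrt3}^\infty\frac{du}{4u^2}\right]\\
&=\lambda\chi\Big(\frac23-\frac{\sqrt3}{2\pi}\Big)<\frac25\lambda\chi.
\end{aligned} \tag{EC.5}
$$
The first integral equals $\pi/3-1/\sqrt3$, by the substitution $u=\tan\vartheta$.

In the other direction, (EC.2) and (EC.4) give $V\ge\chi\sum_ld_l\,\psi(l/\chi)$, where
$$
\psi(v)=\frac2\pi\int_0^\infty\frac{1-\cos vu}{u^2\sqrt{1+u^2}}\,du.
$$
Let $c=\cos\Theta$ with $\Theta$ uniform on $(0,\pi/2)$. Then $(1+u^2)^{-1/2}=\mathbb E(1+c^2u^2)^{-1}$ and $\mathbb Ec=2/\pi$. Consequently
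$$
\psi(v)=\mathbb E\big[v-c(1-e^{-v/c})\big]\ge\mathbb E\frac{v^2}{v+2c}\ge\frac{v^2}{v+4/\pi}\ge\frac65\,\frac{v^2}{v^2+2}.
$$
The three inequalities use, in order, $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$, Jensen's inequality, and $v^2-\frac65v+2-\frac{24}{5\pi}>0$.

Let $l_*$ be the largest lag with $d_l^\lambda>0$. The removed mass $\lambda$ lies on lags $l\ge l_*$. Splitting $d_l$ into its retained and removed parts gives
$$
\sum_ld_l\frac{l^2}{l^2+2\chi^2}\ge\frac{2\lambda\chi^2}{l_*^2+2\chi^2}+\frac{\lambda l_*^2}{l_*^2+2\chi^2}=\lambda.
$$
Hence $V\ge\frac65\lambda\chi$. Together with (EC.5), this gives $G-1\le1/3$.

*Proof of (iv).* For $\lambda$ bounded away from zero, (4) involves finitely many coefficients, each continuous in $\lambda$. Dominated convergence shows that all quantities in (5) are continuous. At $\lambda_0$ we have $\tau=0$.

As $\lambda\downarrow0$, the function $k_\lambda$ increases to infinity almost everywhere. Hölder's inequality and monotone convergence give
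$$
(\tau^2N)^{1/3}\ge\big\langle(1-1/k)^{2/3}g^{1/3}\big\rangle\longrightarrow\langle g^{1/3}\rangle=\infty,
$$
because $g$ is at least a positive multiple of $\omega^2$ near zero. Since $\kappa\tau\ge\frac34\tau\sqrt N$, the intermediate value theorem finishes the proof. □

### EC.1.3. Proof of Theorem 1

By Proposition 2(i), $\kappa k_\lambda$ satisfies (2). Proposition 1 then gives the upper bounds in (6).

For the lower bound, set
$$
\theta=\frac{\kappa-m}{2\kappa}\in(0,1),\qquad z=\frac1{2\kappa G}.
$$
The definition of $\kappa$ gives $\theta(1-\theta)=Nz^2$.

Divide time into blocks by a stationary renewal process whose block length is distributed as $|P|$ given $P\ne0$. The mean length is finite by (EC.3). Independently mark each block $1$ with probability $\theta$ and $0$ otherwise, and let $a_t$ be the mark at time $t$. This process is stationary and ergodic.

Two periods at distance $t$ share a block with probability $\mathbb E(|P|-|t|)^+/\mathbb E|P|=r_\lambda(t)/N$. Hence $a$ has autocovariance $z^2r_\lambda$, and
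$$
\mathbb P(a_{t-1}=0,\ a_t=1)=z^2\big(r_\lambda(0)-r_\lambda(1)\big)\le\lambda z^2.
$$
With $J_l$ from Proposition 2(i), define the bounded, stationary, ergodic process
$$
w_t=\mu+\frac1z\Big[a_t-\theta+\frac12\sum_lJ_l(2a_t-a_{t+l}-a_{t-l})\Big].
$$
The bracket applies the transfer function $k_\lambda$ to $a-\theta$, whose spectral measure is $z^2F/k_\lambda^2$. So $w$ has mean $\mu$ and spectral measure exactly $F$, and
$$
\mathbb E[a_t(w_t-\mu)]=z\int\frac{dF}{k_\lambda}=zV.
$$

When $a_t=1$, every term of the sum defining $w_t$ is nonnegative. Thus
$$
x_t\ge\frac{1-\theta}{z}-m=G(\kappa+m)-m\ge\kappa>0.
$$
It follows that $a_t\tilde x_t=a_tx_t$, whatever the efficiencies.

Apply Lemma EC.1(a) to each run of ones in $[1,T]$. There are at most $1+T\lambda z^2$ runs in expectation, so the long-run expected overflow is at least
$$
zV-m\theta-B\lambda z^2.
$$
Using $-m\theta=\kappa\theta^2-\kappa\theta(1-\theta)$ and $B=\kappa\tau$, this equals
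$$
\kappa\theta^2+zV-\kappa(N+\lambda\tau)z^2=\kappa\theta^2+zV-\kappa GVz^2=\frac{(\kappa-m)^2+V/G}{4\kappa}.\qquad\square
$$

### EC.1.4. Proof of Proposition 3

Since $\kappa\tau$ is continuous on $(0,\lambda_0]$, the parameter $\lambda$ in Theorem 1 tends to zero as $B\to\infty$. We have $\sigma^2=\sum_ll^2d_l$. Put $X=\sigma/\sqrt{2\lambda}$, so that $X\ge\chi$ and $X\to\infty$.

Fix $\delta\in(0,1)$. The coefficients $d_l^\lambda$ increase to $d_l$ as $\lambda\downarrow0$. So there is $\omega_0>0$ such that, for all small $\lambda$,
$$
(1-\delta)X^2\omega^2\le k_\lambda^2-1\le g/\lambda\le X^2\omega^2\qquad(0\le\omega\le\omega_0).
$$
Everywhere we have $k_\lambda=O(X)$ and $g\le2\lambda k_\lambda^2$. Hence the range $\omega>\omega_0$ in (EC.2) contributes $O(X)$ to $\tau$, $O(\lambda X)$ to $V$ and $O(\lambda)$ to $N$.

Integrating over $[0,\omega_0]$ and then letting $\delta\downarrow0$ gives
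$$
\tau\sim\frac2\pi X\ln X,\qquad V\sim\frac2\pi\lambda X\ln X,\qquad N=\Theta(\lambda X)=\Theta(1/X).
$$
By (EC.5), $G\to1$. For $m\ge0$ we also have $(\kappa-m)^2\le\kappa^2-m^2\le N=o(V)$. Theorem 1 now yields
$$
W(m,B)\sim\frac V{4\kappa}=\frac{V\tau}{4B}\sim\frac{\sigma^2(\ln X)^2}{2\pi^2B}.
$$
If $m>0$, then $\kappa\to m$, and $B=\kappa\tau$ gives $\ln X\sim\ln B$. If $m=0$, then $\kappa=\Theta(X^{-1/2})$ and $\ln X\sim2\ln B$. □

## EC.2. Proofs for Section 5

### EC.2.1. Proof of Proposition 4

The first claim follows from Proposition 1. For the second, let $\gamma=2/\sqrt3$. Given $(m,B)$, take $\lambda$ and $\kappa$ from Theorem 1. The filter $\gamma\kappa k_\lambda$ is feasible for $(\gamma m,\gamma B)$. Since $G\le\gamma^2$,
$$
U(\gamma m,\gamma B)\le\gamma\,\frac{(\kappa-m)^2+V/\gamma^2}{4\kappa}\le\gamma W(m,B).
$$
For a pool with zero variance, $U=W=0$ because $m\ge0$.

Take any plan, keep its binary decisions, and multiply every $m_j$ and $B_j$ by $\gamma$. Each term of the new objective is then at most $\gamma$ times the corresponding term of (7) for the original plan. □

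### EC.2.2. Proof of Theorem 2(i)

The margin condition gives
$$
\varepsilon c(A)\le c(A)-\mu(A)\le2c(A). \tag{EC.6}
$$
Given a law for $w$, let $A$ be a maximizer in $L(w)$. The elements $g_i=w_i-\mu_i$ and $u_i=\mathbf 1_{\{i\in A\}}$ of $L^2$ are feasible for (8). By (EC.6) their objective value is at least $\mathbb EL(w)$. Hence $W_{\rm net}\le Z$.

The reverse inequality uses the following rounding lemma.

**LEMMA EC.2.** *For every feasible solution of (8), there are a number $1\le H=O(\log n)$ and a random set $A\subseteq\{1,\dots,n\}$ such that*
$$
\mathbb P(A\text{ separates }i,i')\le H\Delta(i,i'),\qquad
\mathbb E\,x(A)^2\ge\frac1H\Big\|\sum_ix_iu_i\Big\|^2
$$
*for all $i,i'\in\{0,\dots,n\}$ and all $x\in\mathbb R^n$.*

*Proof.* Put node $0$ first and order the other nodes uniformly at random. For each $j\ge1$, independently draw a radius uniformly from $[2^{-j-1},2^{-j}]$. Let $\pi_j(i)$ be the first node within that $\Delta$-distance of $i$, and let $\pi_0\equiv0$.

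Suppose $\pi_j(i)\ne\pi_j(i')$. Then the first node whose ball reaches $i$ or $i'$ reaches exactly one of them. For a given node, this confines the radius to an interval of length at most $\Delta(i,i')$. If that node is the $l$th closest nonzero node to the pair, it must also precede the $l-1$ closer ones, which has probability $1/l$. Therefore
$$
\sum_j2^{-j}\,\mathbb P\big(\pi_j(i)\ne\pi_j(i')\big)\le2\Big(1+\sum_{l=1}^n\frac1l\Big)\Delta(i,i'). \tag{EC.7}
$$

At level $j$, group the nodes into cells by the pair $(\pi_j(i),\pi_{j-1}(i))$. Give each cell $K$ the vector $v_K=u_{\pi_j(i)}-u_{\pi_{j-1}(i)}$, where $i\in K$. Then $\|v_K\|^2\le3\cdot2^{-j}$. The cell of node $0$ has vector zero, and we discard it. Summing over the other cells of level $j$, put
$$
z_j=\sum_Kx(K)v_K,\qquad D_j=2^{-j}\sum_Kx(K)^2.
$$
For large $j$ we have $u_{\pi_j(i)}=u_i$, so $\sum_jz_j=\sum_ix_iu_i$.

For any four nodes, the triangle inequalities imply
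$$
|(u_a-u_b)\cdot(u_c-u_e)|=\tfrac12|\Delta(a,e)-\Delta(a,c)+\Delta(b,c)-\Delta(b,e)|\le\Delta(c,e).
$$
Each level has at most $n$ cells. For $l>j$, Cauchy–Schwarz therefore gives
$$
|z_j\cdot z_l|\le3n\,2^{-(l-j)/2}\sqrt{D_jD_l}.
$$
Use this bound when $l-j>2\log_2n$, and $2|z_j\cdot z_l|\le\|z_j\|^2+\|z_l\|^2$ otherwise. We obtain
$$
\Big\|\sum_ix_iu_i\Big\|^2\le O(\log n)\sum_j\big(\|z_j\|^2+D_j\big). \tag{EC.8}
$$

Now choose level $j$ with probability $2^{-j}$. Extend each $2^{j/2-1}v_K$ to a unit vector $\tilde v_K$ by adding a component in its own new orthogonal direction. This component has squared length at least $1/4$. Let $s_K$ be the sign of the inner product of $\tilde v_K$ with a common standard Gaussian vector, and let $A$ be the union of the cells with $s_K=1$.

Condition on the level and the partitions. Projection onto the linear functions of the Gaussian vector gives
$$
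\mathbb E\Big(\sum_Kx(K)s_K\Big)^2\ge\frac2\pi\Big\|\sum_Kx(K)\tilde v_K\Big\|^2\ge\frac{2^j}{2\pi}\big(\|z_j\|^2+D_j\big).
$$
By sign symmetry, the left side is at most $4\,\mathbb E\,x(A)^2$. Averaging and applying (EC.8) proves the second claim. The set $A$ can separate two nodes only if $\pi_j$ or $\pi_{j-1}$ does, so (EC.7) proves the first. □

Take an optimal solution of (8), and let $Q=\sum_ig_i\cdot u_i$. Since $Z\ge0$, we have $Z\le Q$ and $\varepsilon\sum c_{ii'}\Delta(i,i')\le Q$.

Set $t=\varepsilon/(8H^2)$. Let $A'$ be the set of Lemma EC.2 with probability $2Ht^2\le1/2$, and the empty set otherwise. Then
$$
\operatorname{Var}x(A')\ge Ht^2\,\mathbb E\,x(A)^2\ge t^2\Big\|\sum_ix_iu_i\Big\|^2.
$$
So $x(A')-\mathbb Ex(A')\mapsto t\sum_ix_iu_i$ is a well-defined linear contraction $\mathcal T$ between Hilbert spaces.

The variables $\xi_i=\mathcal T^*g_i$ have mean zero and covariance at most $\Sigma$ in the semidefinite order. They satisfy $\mathbb E[\xi_i\mathbf 1_{\{i\in A'\}}]=t\,g_i\cdot u_i$. Let $w$ be $\mu+\xi$ plus an independent centered Gaussian vector that brings the covariance up to $\Sigma$. By (EC.6),
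$$
\mathbb EL(w)\ge tQ-2\,\mathbb Ec(A')\ge\Big(t-\frac{4H^2t^2}{\varepsilon}\Big)Q\ge\frac{\varepsilon Z}{16H^2}.\qquad\square
$$

### EC.2.3. Proof of Theorem 2(ii)

Notation in this subsection is local. We use the following result of Berman and Karpinski (1999). There are constants $0<\gamma_0<\gamma_1\le3/2$ for which it is NP-hard to distinguish cubic graphs on $N$ vertices with a cut of at least $\gamma_1N$ edges (YES) from those with no cut of more than $\gamma_0N$ edges (NO).

*Step 1: a quadratic form with a gap.* Index $x$ by pairs of a vertex $v$ and a label $b\in\{0,1\}$. Put $(Tx)_v=x_{v0}+x_{v1}$ and
$$
Q(x)=\sum_{\text{edges }uv}\ \sum_b(x_{ub}+x_{v,1-b})^2\le6\|x\|^2.
$$
On the indicator of a labeling, $Q$ equals $3N$ plus twice the cut size. Let $q_i=3+2\gamma_i$. Fix $\delta>0$ with $(1+\delta)q_0<q_1$, and an integer $M_0$ with $M_0^2\ge6(1+1/\delta)$. There is a nonnegative rational matrix $D$ with
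$$
\|Dx\|^2=Q(x)+\frac{M_0^2}{N}\Big(\sum_v(Tx)_v\Big)^2;
$$
the last term comes from $N$ equal rows. Put
$$
s_0=M_0^2+(1+\delta)q_0,\qquad s_1=M_0^2+q_1,\qquad\Gamma=6+2M_0^2.
$$
Then $\|D\|^2\le\Gamma$. In the YES case, the indicator of some labeling has $\|Dx\|^2\ge s_1N$.

In the NO case, write $x\ge0$ as $x_{vb}=t_vp_{vb}$, where $t=Tx$ and each $p_v$ is a probability vector. Convexity gives $Q(p)\le q_0N$. If $\bar t$ is the mean of $t$, then
$$
Q(x)\le(1+\delta)q_0N\bar t^2+6(1+1/\delta)\|t-\bar t\mathbf 1\|^2.
$$
Thus $\|Dx\|^2\le s_0\|Tx\|^2$ for all $x\ge0$.

*Step 2: amplification.* The matrix $D_r=D^{\otimes r}$ acts on pairs from the set $\mathcal U$ of $r$-tuples of vertices and the label set $\mathcal L=\{0,1\}^r$. We have $\|D_r\|^2\le\Gamma^r$. In the YES case, the indicator of some labeling $\sigma:\mathcal U\to\mathcal L$ has $\|D_rx\|^2\ge s_1^r|\mathcal U|$.

In the NO case, both $D$ and $T$ preserve nonnegativity, so we may replace $D$ by $T$ one factor at a time. If $x$ has at most one nonzero entry for each element of $\mathcal U$, this gives
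$$
\|D_rx\|^2\le\big\|D_r|x|\big\|^2\le s_0^r\big\|T^{\otimes r}|x|\big\|^2=s_0^r\|x\|^2. \tag{EC.9}
$$

*Step 3: encoding in time.* Let $K=\lceil(\Gamma/s_0)^r\rceil$. The cyclic horizon has one window for each $v\in\mathcal U^K$. A window consists of periods indexed by $\mathcal L^K$ in lexicographic order, followed by one extra period. For $0\le j\le K$, the indexed periods of window $v$ with prefix $(a_1,\dots,a_j)$ form an interval, called a level-$j$ cell.

For a set $A$ of periods, call $t$ a switch if $\mathbf 1_A(t)\ne\mathbf 1_A(t-1)$, and let $\mathrm{sw}(A)$ count the switches. For each level-$j$ cell, let $x^{(j)}$ record the sum of $\mathbf 1_A(t)-\mathbf 1_A(t-1)$ over that cell. Its entries lie in $\{0,\pm1\}$.

Apply $D_r$ to $x^{(j)}$ in the indices $(v_j,a_j)$, holding all other indices fixed. Stack the results for $j=1,\dots,K$. This defines a rational matrix $E$ acting on $\mathbf 1_A$. Put
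$$
\Lambda=\max_{A:\ \mathrm{sw}(A)>0}\frac{\|E\mathbf 1_A\|^2}{\mathrm{sw}(A)}.
$$

In the YES case, let $A$ switch on at period $(\sigma(v_1),\dots,\sigma(v_K))$ of window $v$, and off at the extra period. Then $\mathrm{sw}(A)=2|\mathcal U|^K$, and each level contributes at least $s_1^r|\mathcal U|^K$. Hence $\Lambda\ge Ks_1^r/2$.

In the NO case, let $n_j$ count the level-$j$ cells that contain a switch, so $n_0\le\dots\le n_K\le\mathrm{sw}(A)$. In each such cell of level $j-1$, select one child that contains a switch. The selected entries of $x^{(j)}$ have squared norm at most $\mathrm{sw}(A)$, and (EC.9) applies to them. The other entries have squared norm at most $n_j-n_{j-1}$. Therefore
$$
\|E\mathbf 1_A\|^2\le\sum_{j=1}^K\big[2s_0^r\,\mathrm{sw}(A)+2\Gamma^r(n_j-n_{j-1})\big]\le4Ks_0^r\,\mathrm{sw}(A),
$$
and $\Lambda\le4Ks_0^r$.

*Step 4: from $\Lambda$ to expected overflow.* Pad $E$ with zero rows so that its number of rows $h$ is a power of two. Compute from its entries an integer $b\ge1$ that bounds every $\|E\mathbf 1_A\|$. Define
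$$
L_0(z)=\max_A\{z\cdot E\mathbf 1_A-\mathrm{sw}(A)\}.
$$
Then $0\le L_0(z)\le\min\{\Lambda\|z\|^2/4,\ b\|z\|\}$, and $L_0(z)=0$ when $\|z\|\le1/b$.

Index coordinates by binary strings $y$. Let $O_1,\dots,O_{h^2}$ be the signed permutations $e_y\mapsto(-1)^{y'\cdot y}e_{y\oplus y''}$, one for each pair $(y',y'')$. Summing first over $y'$ and then over $y''$ gives
$$
\sum_iO_izz^{\mathsf T}O_i^{\mathsf T}=h\|z\|^2I. \tag{EC.10}
$$

Put $M=2b^2$. Give farm $i\le h^2$ the ES capacity $2M^{2i}$ and the output vector $M^iE^{\mathsf T}O_i^{\mathsf T}\zeta$. Let $\Sigma$ be the covariance of these outputs when $\zeta$ has mean zero and covariance $I$. All means and line capacities are zero, so the margin is $1$. Adding the same constant to a farm's output and line capacity would leave $L$ unchanged.

With $\zeta_i=M^{-i}O_i^{\mathsf T}\zeta$, the total overflow for $\zeta\ne0$ is
$$
L=\sum_iM^{2i}L_0(\zeta_i)=\|\zeta\|^2\sum_i\frac{L_0(\zeta_i)}{\|\zeta_i\|^2}.
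$$
Only indices with $\|\zeta_i\|>1/b$ contribute to the last sum. The largest such index contributes at most $\Lambda/4$. The index $l$ places before it contributes at most $b^2M^{-l}$. Hence $L\le(\Lambda/4+1)\|\zeta\|^2$.

Applying a pseudoinverse shows that every centered output with covariance $\Sigma$ has the above form for some $\zeta$ with $\mathbb E\|\zeta\|^2\le h$. In the NO case, therefore,
$$
W_{\rm net}\le h(\Lambda/4+1)\le2hKs_0^r.
$$

In the YES case, let $A^*$ attain $\Lambda$, and put $z^*=2E\mathbf 1_{A^*}/\Lambda$. Then $L_0(z^*)=\Lambda\|z^*\|^2/4>0$, so $\|z^*\|>1/b$. Let $\zeta$ take each of the values $\pm M^iO_iz^*$ with probability $1/(2hM^{2i}\|z^*\|^2)$, and the value zero otherwise. These probabilities sum to at most $b^2/(M^2-1)<1$. The mean of $\zeta$ is zero, and its covariance is $I$ by (EC.10). Counting only farm $i$ at the value $M^iO_iz^*$ gives
$$
W_{\rm net}\ge\frac{h\Lambda}{8}\ge\frac{hKs_1^r}{16}.
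$$

The two cases differ by a factor of at least $(s_1/s_0)^r/32$, and the instance can be written down in time $N^{O(rK)}$. A large constant $r$ proves NP-hardness for any constant factor. For $r=\lceil\log\log N\rceil$, the number $K$ is polylogarithmic in $N$, so the reduction is quasi-polynomial. The gap is then $(\log N)^{\Omega(1)}$, which exceeds $(\log n)^\eta$ for a fixed $\eta>0$ and all large $N$. □
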